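# Soft Models and the Second Rise of Semantic Rule Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Slota and Leite used SE-models to carry the update postulates of Katsuno and Mendelzon (KM) over to answer-set programs, and showed that no resulting operator respects both support and fact update. We ask which monotonic semantics, put in the place of SE-models, avoid this outcome. We consider propositional programs over $n$ atoms, with disjunction and default negation in heads.

The answer is given by *soft models*, a variant of a semantics introduced for probabilistic logic programs. Over soft models, every KM operator is *founded*, which implies support, and a counterpart of Winslett's operator also respects fact update. Our main theorem covers all monotonic semantics with a disjunction that respects classical models and common answer sets. Such a semantics admits a founded KM operator respecting fact update if and only if it determines those soft models of a program whose undefined atoms are jointly true in some classical model of it.

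Soft models use $3^n$ interpretations, the least possible number. Up to renaming and the treatment of purely negative rules, no other semantics of this size reconciles syntax independence, foundedness and fact update.

We also identify a cost of the disjunction postulate. In every semantics covered by the main theorem, with $n\ge2$, a founded KM operator respecting fact update sometimes loses all answer sets. The other seven postulates allow an operator that gives the causal rejection result whenever an acyclic normal program is updated by consistent facts.

## 1 Introduction

Answer-set programs (Gelfond and Lifschitz 1988) often describe domains that change, so they need to be updated. In classical logic, the standard account of this operation is the set of eight *KM postulates* (Katsuno and Mendelzon 1991). These do not fit the non-monotonic consequence relation given by answer sets (Eiter et al. 2002). Rule updates were therefore developed along syntactic lines, most prominently through causal rejection (Leite and Pereira 1998; Eiter et al. 2002).

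A semantic treatment became possible with SE-models (Turner 2003), which are monotonic and yet determine answer sets. Delgrande et al. (2013) used them for revision, and Slota and Leite (2014) for update. The latter authors also found an obstacle. The programs $\{p.,\ q.\}$ and $\{p\leftarrow q.,\ q.\}$ have the same SE-models, so a syntax-independent operator treats them alike when $q$ becomes false. It either drops the fact $p$ from the first, violating *fact update*, or keeps $p$ in the second, violating *support*.

Subsequent work avoids the obstacle by keeping the rules of a program apart. Exception-based operators (Slota and Leite 2012, 2017) view a program as a collection of sets of RE-models, one for each rule. They combine support and fact update with a rule-by-rule form of syntax independence, but leave out the two postulates involving disjunction. The revision operators of Binnewies et al. (2018) select rules from the original program. They respect support and satisfy most of the AGM postulates. To our knowledge, no operator has been shown to combine support and fact update with all eight KM postulates.

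In this paper we keep the postulates and let the semantics vary. A program is still represented by a single set of models, and we ask which notions of model make the KM approach work.

Once an interpretation violates one rule, SE-models discard all information about what the other rules derive in it. Yet these are exactly the interpretations to which an update moves. The missing information is recorded by the *soft HT-models* of Lee and Luo (2019), devised for strong equivalence in the probabilistic language LP$^{\mathrm{MLN}}$ (see also Wang et al. 2019). We combine them with classical models and call the result *soft models*.

Over soft models, the KM postulates imply support. They even imply *foundedness*: each answer set of the result is an answer set of some subset of the given rules. Every classical KM operator lifts to this setting, and the lift of Winslett's operator respects fact update.

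This choice of semantics is largely forced. Among semantics of any size with a well-behaved disjunction, we characterise those that admit a founded KM operator respecting fact update. On programs without purely negative rules, soft models are the coarsest of them. Among semantics of minimum size, we prove a uniqueness theorem that needs only one postulate, syntax independence, and has Slota and Leite's impossibility theorem as a special case.

One drawback remains. Founded KM operators that respect fact update sometimes avoid an unjustified answer set by having no answer set at all. We show that no semantics with a well-behaved disjunction prevents this. For acyclic normal programs updated by facts, it disappears when the eighth postulate alone is dropped.

Section 2 fixes the terminology. Section 3 introduces soft models and operators based on them. Section 4 contains the characterisation and uniqueness theorems, and Section 5 examines the eighth postulate. Section 6 concludes. Longer proofs are in the appendices.

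## 2 Preliminaries

We fix a set $\mathcal A$ of $n\ge1$ atoms and write $\div$ for symmetric difference.

### 2.1 Logic Programming

A *rule* has the form $H^+;{\sim}H^-\leftarrow B^+,{\sim}B^-$, where the four sets of atoms are arbitrary. Its head is read disjunctively and its body conjunctively. A *program* is a set of rules, and we identify a rule $\pi$ with $\{\pi\}$.

The set of classical models $L\subseteq\mathcal A$ of a program $P$ is $\mathrm{Mod}(P)$, and $P$ is *consistent* if this set is non-empty. We write $\kappa(P)$ for $P$ read as a classical formula, and $P_L$ for the set of rules of $P$ that $L$ satisfies.

A *fact* is a rule $(p.)$ or $({\sim}p.)$. For a set of facts $U$, the sets $U^+$ and $U^-$ contain the atoms of its positive and negative facts. A *denial* is a purely negative rule, that is, one with $H^+=B^-=\emptyset$. Denials are exactly the rules that the interpretation $\mathcal A$ violates.

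The *reduct* $P^L$ consists of the rules $H^+\leftarrow B^+$ obtained from rules of $P$ with $H^-\subseteq L$ and $B^-\cap L=\emptyset$. Let $\mathcal X$ be the set of the $3^n$ pairs $X=(I,L)$ with $I\subseteq L\subseteq\mathcal A$. We say that $X$ lies *over* $L$, and put
$$X^*=(L,L),\qquad \mathrm{gap}(X)=L\setminus I .$$
The atoms of $\mathrm{gap}(X)$ are *undefined* in $X$. The pair is *total* if its gap is empty and *partial* otherwise.

The pair $(I,L)$ is an *SE-model* of $P$ if $L\models P$ and $I\models P^L$. We write $\mathrm{SE}(P)$ for the set of SE-models; it contains $X^*$ whenever it contains $X$. A classical model $L$ of $P$ is an *answer set* if $P$ has no partial SE-model over $L$.

Following Cabalar and Ferraris (2007), we associate with $X=(I,L)$ the rule
$$\rho_X:\qquad (L\setminus I);\ {\sim}(L\setminus I)\ \leftarrow\ I,\ {\sim}(\mathcal A\setminus L).$$
If $X$ is partial, then $\rho_X$ is classically valid and $\mathrm{SE}(\rho_X)=\mathcal X\setminus\{X\}$. If $X$ is total, then $\rho_X$ excludes exactly the pairs over $L$.

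Let $T_X$ be the set of all rules that have $X$ as an SE-model. It contains $\rho_Y$ for every $Y\notin\{X,X^*\}$, so $\mathrm{SE}(T_X)=\{X,X^*\}$. We write $T_J$ for $T_{(J,J)}$, the set of all rules satisfied by $J$.

### 2.2 Monotonic Semantics

**Definition 1 (Monotonic semantics).** A *monotonic semantics* $\mathsf S$ consists of a finite set $W$ of *$\mathsf S$-interpretations* and a set $[\![\pi]\!]\subseteq W$ for every rule $\pi$. We put $[\![P]\!]=\bigcap_{\pi\in P}[\![\pi]\!]$ and require that programs with $[\![P]\!]=[\![Q]\!]$ have the same answer sets. We write $P\equiv_{\mathsf S}Q$ for $[\![P]\!]=[\![Q]\!]$, and $P\models_{\mathsf S}Q$ for $[\![P]\!]\subseteq[\![Q]\!]$.

The usual argument for strong equivalence (Turner 2003) shows that every such semantics refines SE-models.

**Lemma 2.** *If $P\models_{\mathsf S}Q$, then $\mathrm{SE}(P)\subseteq\mathrm{SE}(Q)$. In particular, an answer set of $Q$ that is a classical model of $P$ is an answer set of $P$.*

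*Proof.* For every $R$, the programs $P\cup R$ and $P\cup Q\cup R$ are $\mathsf S$-equivalent, so they have the same answer sets. Suppose $X=(I,L)\in\mathrm{SE}(P)\setminus\mathrm{SE}(Q)$. If $L\not\models Q$, take $R=T_L$; then $L$ is an answer set of the first program only. If $L\models Q$, then $X$ is partial, and for $R=T_X$ the set $L$ is an answer set of the second only. ∎

**Definition 3 (Disjunctive semantics).** A monotonic semantics is *disjunctive* if for all programs $P,Q$ there is a program $P\vee Q$ such that:

- **(D1)** $[\![P\vee Q]\!]=[\![P]\!]\cup[\![Q]\!]$;
- **(D2)** $\mathrm{Mod}(P\vee Q)=\mathrm{Mod}(P)\cup\mathrm{Mod}(Q)$;
- **(D3)** every common answer set of $P$ and $Q$ is an answer set of $P\vee Q$.

Condition (D1) is needed to state the postulates. The other two tie the operation to the ordinary meaning of programs. The disjunction of SE-models used by Slota and Leite satisfies all three.

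### 2.3 Belief and Rule Updates

A *rule update operator* $\oplus$ maps two programs to a program. It is a *KM operator* for a disjunctive semantics $\mathsf S$ if the following hold for all programs $P,Q,U,V$:

- **(P1)** $P\oplus U\models_{\mathsf S}U$.
- **(P2)** If $P\models_{\mathsf S}U$, then $P\oplus U\equiv_{\mathsf S}P$.
- **(P3)** If $P$ and $U$ are consistent, then so is $P\oplus U$.
- **(P4)** If $P\equiv_{\mathsf S}Q$ and $U\equiv_{\mathsf S}V$, then $P\oplus U\equiv_{\mathsf S}Q\oplus V$.
- **(P5)** $(P\oplus U)\cup V\models_{\mathsf S}P\oplus(U\cup V)$.
- **(P6)** If $P\oplus U\models_{\mathsf S}V$ and $P\oplus V\models_{\mathsf S}U$, then $P\oplus U\equiv_{\mathsf S}P\oplus V$.
- **(P7)** If $P$ is basic, then $(P\oplus U)\cup(P\oplus V)\models_{\mathsf S}P\oplus(U\vee V)$.
- **(P8)** $(P\vee Q)\oplus U\equiv_{\mathsf S}(P\oplus U)\vee(Q\oplus U)$.

Here $P$ is *basic* if $P\equiv_{\mathsf S}\mathrm{Th}(w)$ for some $w\in W$, where $\mathrm{Th}(w)=\{\pi\mid w\in[\![\pi]\!]\}$. For SE-models, these are the postulates of Slota and Leite (2014).

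The classical postulates (B1)–(B8) for an operator $\diamond$ on formulae have the same form. They use classical entailment, conjunction in place of $\cup$, and "has exactly one model" in place of "basic". They are satisfied by *Winslett's operator* (Winslett 1990; Katsuno and Mendelzon 1991). For each model $J$ of the first formula, this operator collects the models $L$ of the second for which $L\div J$ is subset-minimal.

We use three standard properties of minima under a strict partial order on a finite set:

- **(M1)** $(\min C)\cap D\subseteq\min(C\cap D)$.
- **(M2)** If $\min C\subseteq D$ and $\min D\subseteq C$, then $\min C=\min D$.
- **(M3)** $\min C\cap\min D\subseteq\min(C\cup D)$.

**Definition 4 (Support, fact update, foundedness).** A rule update operator $\oplus$

- *respects support* if, for every answer set $L$ of $P\oplus U$, each $p\in L$ belongs to $H^+$ for some rule of $P\cup U$ whose body is true in $L$;
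- *respects fact update* if, for consistent sets of facts $P$ and $U$, the only answer set of $P\oplus U$ is $(P^+\setminus U^-)\cup U^+$;
- is *founded* if every answer set of $P\oplus U$ is an answer set of some subset of $P\cup U$.

The first two properties are Slota and Leite's. Foundedness implies support, because answer sets are supported, and it also excludes circular justifications. It holds for any approach that resolves conflicts by discarding rules.

## 3 Semantic Rule Updates Based on Soft Models

**Definition 5 (Soft model).** A total pair $(L,L)$ is a *soft model* of $P$ if $L\models P$. A partial pair $(I,L)$ is a *soft model* of $P$ if it is an SE-model of $P_L$. The set of soft models is denoted by $\mathrm{Soft}(P)$.

On partial pairs, this is Lee and Luo's definition of soft HT-models. In their setting every total pair is a model, whereas we use total pairs to record classical models.

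**Proposition 6 (Properties of soft models).**

1. *$\mathrm{SE}(P)\subseteq\mathrm{Soft}(P)$, and the two sets agree over every classical model of $P$.*
2. *$L$ is an answer set of $P$ if and only if $(L,L)\in\mathrm{Soft}(P)$ and $P$ has no partial soft model over $L$.*
3. *$L$ is an answer set of some subset of $P$ if and only if $P$ has no partial soft model over $L$.*
4. *$\mathrm{Soft}(\rho_X)=\mathcal X\setminus\{X\}$ for every $X$. Hence every subset of $\mathcal X$ is the set of soft models of a program.*
5. *Soft models form a disjunctive semantics. Its basic programs are those with exactly one soft model.*

*Proof.* Item 1 holds because $P_L=P$ when $L\models P$, and it implies item 2. For item 3, a subset of $P$ with answer set $L$ is contained in $P_L$, so such a subset exists exactly when $L$ is an answer set of $P_L$.

By definition, $\mathrm{Soft}(P)=\bigcap_{\pi\in P}\mathrm{Soft}(\pi)$. Item 4 now follows from the description of $\rho_X$ in Section 2.1, and item 5 from items 2 and 4. ∎

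**Example 7.** Let $\mathcal A=\{p,q\}$, $P=\{p.,\ q.\}$ and $Q=\{p\leftarrow q.,\ q.\}$. Then
$$\mathrm{Soft}(P)=\{(\mathcal A,\mathcal A)\},\qquad \mathrm{Soft}(Q)=\{(\mathcal A,\mathcal A),\ (\emptyset,\{p\})\}.$$
The additional pair records that $Q$ would give no reason for $p$ if the world changed to $\{p\}$.

The postulates forbid an update to lose such a pair unless the new rules exclude it.

**Theorem 8 (The postulates imply support).** *Every operator satisfying (P2), (P4) and (P8) for soft models is founded, and so respects support.*

*Proof.* The programs $P$ and $P\vee(P\cup U)$ have the same soft models. By the three postulates, so do $P\oplus U$ and $(P\oplus U)\vee(P\cup U)$. Hence
$$\mathrm{Soft}(P\cup U)\subseteq\mathrm{Soft}(P\oplus U).\tag{1}$$
If $L$ is an answer set of $P\oplus U$, the right-hand side has no partial pair over $L$. Neither does the left-hand side, and Proposition 6(3) applies. ∎

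To construct operators, we treat total and partial pairs separately. Schwind and Inoue (2016) use a related decomposition for revision based on SE-models.

**Definition 9 (Lift).** A *lift* of a classical operator $\diamond$ is a rule update operator $\oplus$ such that:

- the classical models of $P\oplus U$ are those of $\kappa(P)\diamond\kappa(U)$;
- the partial soft models of $P\oplus U$ are those of $P\cup U$.

Lifts exist by Proposition 6(4). If $\diamond$ satisfies (B1), the answer sets of $P\oplus U$ are the models $L$ of the classical update that are answer sets of $P_L\cup U$.

**Theorem 10 (Lifted operators).** *Let $\diamond$ satisfy (B1)–(B8), and let $\oplus$ be a lift of $\diamond$.*

1. *The operator $\oplus$ is a founded KM operator for soft models.*
2. *It also satisfies (P1)–(P3) and (P5)–(P7) for SE-models, as well as the case $P=Q$ of (P4).*
3. *If $\diamond$ is Winslett's operator, then $\oplus$ respects fact update.*

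*Proof.* See Appendix A. ∎

Thus all eight postulates are compatible with support and fact update. Only (P8) and the first argument of (P4) need the finer semantics.

Postulate (P3) refers to classical consistency, as it does for SE-models. Since an inconsistent program may have soft models, one might additionally require that $P\oplus U$ have soft models whenever $P$ and $U$ do. Appendix A gives a founded KM operator that respects fact update and meets this requirement too.

Slota and Leite's obstacle also affects revision, and the same construction removes it. The six revision postulates (Katsuno and Mendelzon 1992) consist of (P1), (P4), (P5) and the following conditions:

- the result is consistent if $U$ is;
- it is equivalent to $P\cup U$ if that program is consistent;
- the converse of (P5) holds if the left-hand side of (P5) is consistent.

A lift of Dalal's operator (Dalal 1988) satisfies all six for soft models. It does so on total pairs because Dalal's operator does, and on partial pairs because it acts there by intersection. It is founded by (1). It respects fact update because the operators of Dalal and Winslett agree on consistent conjunctions of literals.

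## 4 Semantics That Admit Founded Rule Updates

We now turn to arbitrary semantics. Fact update obliges an operator to carry over only atoms that were true before the update. This singles out the soft models that a semantics has to remember.

**Definition 11 (Live soft model).** A soft model $X$ of $P$ is *live* if $\mathrm{gap}(X)\subseteq J$ for some classical model $J$ of $P$.

**Theorem 12 (Characterisation theorem).** *For a disjunctive semantics $\mathsf S$, the following are equivalent:*

- *(a) Some KM operator for $\mathsf S$ is founded and respects fact update.*
- *(b) Any two $\mathsf S$-equivalent programs have the same live soft models.*
- *(c) If $P\models_{\mathsf S}Q$, then every live soft model of $P$ is a soft model of $Q$.*

The proof of necessity rests on a family of updates whose outcome is constrained in the same way in every disjunctive semantics. For a partial pair $X=(I,L)$ and an interpretation $J$, put
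$$Q_{J,X}=\{\pi\in T_J\mid X\in\mathrm{Soft}(\pi)\},\qquad U_X=\{p.\mid p\in I\}\cup\{{\sim}p.\mid p\notin L\}.$$
Note that $U_X\subseteq T_X$, so $X$ is a soft model of $Q_{J,X}\cup U_X$.

**Lemma 13.** *Let $\oplus$ be a KM operator for a disjunctive semantics $\mathsf S$, and suppose it respects fact update. Let $X=(I,L)$ be partial and $\mathrm{gap}(X)\subseteq J$. Then $\mathrm{SE}(T_J\oplus U_X)=\{(L,L)\}$ and*
$$Q_{J,X}\oplus U_X\ \equiv_{\mathsf S}\ (T_J\oplus U_X)\vee(Q_{J,X}\cup T_X).$$

*Proof.* Write $Q=Q_{J,X}$, $U=U_X$ and $F=\{p.\mid p\in L\setminus I\}$. We use Lemma 2 throughout.

Take $(K,M)\in\mathrm{SE}(F\oplus U)$. By (P1), $I\subseteq M\subseteq L$. Let $V=\{{\sim}p.\mid p\in L\setminus M\}$. By (P5), $(K,M)$ is an SE-model of $F\oplus(U\cup V)$. This program has the answer set $M$ by fact update, so $K=M$. Thus $F\oplus U$ has only total SE-models, and each of its classical models is an answer set. Fact update now gives $\mathrm{SE}(F\oplus U)=\{(L,L)\}$.

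Since $F\subseteq T_J$, we have $F\equiv_{\mathsf S}F\vee T_J$. Postulates (P4) and (P8) yield $T_J\oplus U\models_{\mathsf S}F\oplus U$. As $T_J\oplus U$ is consistent by (P3), the first claim follows.

Each rule of the program $T_J\vee T_X$ is $\mathsf S$-entailed by both $T_J$ and $T_X$. So it is satisfied by $J$ and has $X$ as an SE-model, and therefore belongs to $Q$. Together with $Q\subseteq T_J$, this gives
$$[\![T_J]\!]\subseteq[\![Q]\!]\subseteq[\![T_J]\!]\cup[\![T_X]\!].$$
Hence $Q\equiv_{\mathsf S}T_J\vee(Q\cup T_X)$. The second disjunct contains $U$, so the second claim follows from (P4), (P8) and (P2). ∎

*Proof of Theorem 12.* Condition (b) implies (c), because $P\models_{\mathsf S}Q$ means $P\equiv_{\mathsf S}P\cup Q$. Condition (c) implies (b), because $\mathsf S$-equivalent programs have the same classical models. The construction showing that (c) implies (a) is in Appendix B.

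To show that (a) implies (c), let $P\models_{\mathsf S}\pi$, and let $X=(I,L)$ be a soft model of $P$ with $\mathrm{gap}(X)\subseteq J\in\mathrm{Mod}(P)$. Suppose $X\notin\mathrm{Soft}(\pi)$. By Lemma 2, $X$ is partial. So $L\models\pi$ and $X\notin\mathrm{SE}(\pi)$, which makes $L$ an answer set of $T_X\cup\{\pi\}$.

Since $P\subseteq Q_{J,X}$, we have $Q_{J,X}\models_{\mathsf S}\pi$. Lemma 13 gives
$$Q_{J,X}\oplus U_X\ \models_{\mathsf S}\ (T_J\oplus U_X)\vee(T_X\cup\{\pi\}).$$
Both disjuncts have the answer set $L$, so by (D3) their disjunction does. By Lemma 13, $L$ is also a classical model of the left-hand side. It is therefore an answer set of $Q_{J,X}\oplus U_X$, by Lemma 2. But $X$ is a partial soft model of $Q_{J,X}\cup U_X$ over $L$. By Proposition 6(3), this contradicts foundedness. ∎

A program without denials is satisfied by $\mathcal A$, so all its soft models are live. This covers every program in which each head contains an atom.

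**Corollary 14 (Coarsest semantics).** *Suppose a disjunctive semantics $\mathsf S$ admits a founded KM operator that respects fact update. Then $\mathsf S$-equivalent programs without denials have the same soft models.*

For semantics no larger than SE-models, a stronger conclusion follows from (P4) alone, and no disjunction is needed.

**Theorem 15 (Semantics of minimum size).** *Every monotonic semantics has at least $3^n$ interpretations. If it has exactly $3^n$, they can be identified with the elements of $\mathcal X$ so that*
$$\mathrm{SE}(\pi)\subseteq[\![\pi]\!]\subseteq\mathrm{Soft}(\pi)\quad\text{for every rule }\pi.$$
*Suppose further that an operator satisfies (P4) for this semantics and respects fact update, and let $\pi$ be any rule other than a denial.*

1. *If the operator is founded, then $[\![\pi]\!]=\mathrm{Soft}(\pi)$.*
2. *If it respects support, then $[\![\pi]\!]$ and $\mathrm{Soft}(\pi)$ agree on all pairs with at most one undefined atom.*

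*Proof.* See Appendix C. ∎

For distinct atoms $p$ and $q$, the pair $(\emptyset,\{p\})$ is a soft model of the fact $(q.)$ but not an SE-model. Item 2 therefore contains Slota and Leite's impossibility theorem. It likewise excludes the RE-models of whole programs, that is, the pairs $(I,L)$ with $I\models P^L$.

## 5 The Cost of the Disjunction Postulate

Return to Example 7 with $U=\{{\sim}q.\}$ and a lift of Winslett's operator. The program $P\oplus U$ has the expected answer set $\{p\}$. The program $Q\oplus U$ correctly rejects $\{p\}$, but it has no other classical model, so the expected answer set $\emptyset$ is missing. No other disjunctive semantics or operator avoids this kind of outcome.

**Theorem 16 (Loss of answer sets).** *Let $n\ge2$, and let $\oplus$ be a founded KM operator for a disjunctive semantics. If $\oplus$ respects fact update, then there are a program $Q$ with an answer set and a consistent set of facts $U$ such that $Q\oplus U$ has no answer set.*

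*Proof.* Take $J=\{p,q\}$, $X=(\emptyset,\{p\})$, $Q=Q_{J,X}$ and $U=U_X$. The program $Q$ contains $\rho_Y$ for all $Y\notin\{X,(J,J)\}$. So $\mathrm{Soft}(Q)=\{X,(J,J)\}$, and $J$ is an answer set of $Q$.

The only classical model of $T_X$ is $\{p\}$, so $Q\cup T_X$ is inconsistent. By Lemma 13 and (D2), the only classical model of $Q\oplus U$ is $\{p\}$. Since $X\in\mathrm{Soft}(Q\cup U)$, foundedness prevents it from being an answer set. ∎

For $\mathcal A=\{p,q\}$, the program in this proof has the same soft models as $\{p\leftarrow q.,\ q.\}$. Those soft models contain enough information to produce $\emptyset$. The difficulty comes from (P8), which requires them to be updated independently of each other.

Call a program *acyclic normal* if each head is a single atom and the atoms can be ordered so that the body of each rule mentions only atoms preceding its head. Such a program has exactly one answer set (Apt and Bezem 1991).

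For an acyclic normal $P$ and a consistent set of facts $U$, let $P[U]$ be obtained by deleting the rules whose head occurs in $U$ and adding the positive facts of $U$. Its answer set is the result prescribed by causal rejection (Leite and Pereira 1998). Indeed, negative facts reject the rules for their atoms, and positive facts make the rules for theirs redundant.

**Theorem 17 (Updates without (P8)).** *There is a founded operator that satisfies (P1)–(P7) for soft models, respects fact update, and has the following property. For every acyclic normal program $P$ and consistent set of facts $U$, the only answer set of $P\oplus U$ is that of $P[U]$.*

*Proof.* See Appendix D. ∎

For the two programs of Example 7 updated by $\{{\sim}q.\}$, this operator gives the answer sets $\{p\}$ and $\emptyset$, respectively.

## 6 Conclusion

Support and fact update do not require an operator to treat a program rule by rule. A single set of three-valued models suffices, even under all eight KM postulates, if it records what the program derives in interpretations that violate it. Soft models do this. Among disjunctive semantics, determining the live soft models is exactly what a founded KM operator respecting fact update requires. The remaining drawback, the loss of answer sets, affects all such operators once there are two atoms.

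Several questions remain open. Theorem 12 concerns foundedness and assumes (D2) and (D3); for support alone, we have a necessary condition only at minimum size. Theorem 17 establishes agreement with causal rejection only for updates by facts. Soft models identify ${\sim}p\leftarrow q$ with ${\sim}q\leftarrow p$, so agreement on updates by such rules would need a finer semantics. Finally, we have not studied how compactly updated programs can be represented.

## Appendix A. Proofs: Lifted Operators

*Proof of Theorem 10.*

**Item 1.** Each postulate can be checked separately on total and on partial pairs. On total pairs it follows from (B1)–(B8). For (P7), note that a basic program has at most one classical model. If it has none, then by (B2) neither do its updates.

Write $N_P$ for the set of partial soft models of $P$, so that $N_{P\oplus U}=N_P\cap N_U$. Postulate (P3) does not concern partial pairs. The hypotheses of (P6) give $N_P\cap N_U\subseteq N_V$ and $N_P\cap N_V\subseteq N_U$, whence $N_P\cap N_U=N_P\cap N_V$. The other postulates are immediate properties of intersection. Foundedness follows from Theorem 8.

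**Item 2.** By Proposition 6(1) and (B1),
$$(K,L)\in\mathrm{SE}(P\oplus U)\iff L\models\kappa(P)\diamond\kappa(U)\ \text{ and }\ (K,L)\in\mathrm{SE}(P_L)\cap\mathrm{SE}(U).\tag{2}$$
Postulates (P1), (P3), (P5), (P7) and the case $P=Q$ of (P4) follow directly from (2), (B4) and the corresponding classical postulates. For (P7), a program that is basic for SE-models has exactly one classical model.

If $\mathrm{SE}(P)\subseteq\mathrm{SE}(U)$, then by (B2) the first condition in (2) says $L\models P$. In that case $P_L=P$, which gives (P2).

Under the hypotheses of (P6), the two classical updates are equivalent by (B6). Every SE-model of $P\oplus U$ lies in $\mathrm{SE}(V)$, so by (2) it lies in $\mathrm{SE}(P\oplus V)$. The converse is symmetric.

**Item 3.** Let $P,U$ be consistent sets of facts and $L_0=(P^+\setminus U^-)\cup U^+$. The classical models of $P\oplus U$ are the sets $(J\setminus U^-)\cup U^+$ with $J\models P$. They all contain $L_0$, and $L_0$ is one of them. By support and (P1), every answer set is contained in $L_0$.

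Finally, $L_0$ is an answer set of $\{p.\mid p\in L_0\}\subseteq P\cup U$. By Proposition 6, $P\oplus U$ has no partial soft model over $L_0$, so $L_0$ is an answer set of it. ∎

**Preserving the existence of soft models.** Assign to each $X\in\mathcal X$ a strict partial order $<_X$ on $\mathcal X$ with least element $X$:

- If $X=(J,J)$, order the total pairs $(L,L)$ by inclusion of $L\div J$, and put them below all partial pairs.
- If $X$ is partial, take a linear order that starts with $X$ and continues with the remaining pairs of the form $(\emptyset,\{r\})$.

Define
$$\mathrm{Soft}(P\oplus U)=\bigcup_{X\in\mathrm{Soft}(P)}\min(\mathrm{Soft}(U),<_X).$$
This set is non-empty whenever $P$ and $U$ have soft models. Postulates (P5)–(P7) follow from (M1)–(M3), and the others directly from the definition. Theorem 8 gives foundedness.

On consistent sets of facts, this operator differs from the lift of Winslett's operator only in the contributions of partial pairs $X\notin\mathrm{Soft}(U)$. Such pairs exist only if $U^+\neq\emptyset$. If $U^+=\mathcal A$, they contribute $(\mathcal A,\mathcal A)$, which is already present. Otherwise each contributes a pair $(\emptyset,\{r\})$ with $r\notin U^+$, and $\{r\}$ is not a classical model of $U$. The answer sets are unchanged in both cases, so fact update holds.

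## Appendix B. Proofs: Characterisation Theorem

We show that (c) implies (a) in Theorem 12.

### Construction

For $w\in W$, let $C_w=\mathrm{Mod}(\mathrm{Th}(w))$. Then
$$\mathrm{Mod}(P)=\bigcup_{w\in[\![P]\!]}C_w.\tag{3}$$
Indeed, if $[\![P]\!]\ne\emptyset$, then $P$ is $\mathsf S$-equivalent to the disjunction of the programs $\mathrm{Th}(w)$ with $w\in[\![P]\!]$, and (D2) applies. Otherwise $P$ entails the empty rule and is inconsistent by Lemma 2.

For $w$ with $C_w\neq\emptyset$, write $M<_wL$ if $M\div J\subsetneq L\div J$ for all $J\in C_w$. This is a strict partial order. Put
$$\begin{aligned}
R_w&=\{\rho_Y\mid Y\text{ is partial and }\mathrm{gap}(Y)\subseteq J\text{ for all }J\in C_w\},\\
\Gamma_w(U)&=\{\rho_{(L,L)}\mid M<_wL\text{ for some }M\in\mathrm{Mod}(U)\},\\
G_w(U)&=U\cup R_w\cup\Gamma_w(U).
\end{aligned}$$
The rules of $R_w$ are classically valid, so $\mathrm{Mod}(G_w(U))=\min(\mathrm{Mod}(U),<_w)$.

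Call $w$ *active for $U$* if $C_w\ne\emptyset$ and $w\notin[\![U]\!]$. Define $P\oplus U$ as the disjunction of $P\cup U$ and all programs $G_w(U)$ such that $w\in[\![P]\!]$ is active for $U$.

### Postulates

Postulates (P1), (P4) and (P8) are immediate from the definition and Lemma 2.

**(P2)** If $P\models_{\mathsf S}U$, then no $w\in[\![P]\!]$ is active for $U$, and $P\cup U\equiv_{\mathsf S}P$.

**(P3)** By (3), some $w\in[\![P]\!]$ has $C_w\ne\emptyset$. If $w\in[\![U]\!]$, then $P\cup U$ is consistent by (3). Otherwise $w$ is active, and $G_w(U)$ is consistent because $U$ is.

**(P5)** If $w$ is active for $U$, it is active for $U\cup V$. Moreover $\Gamma_w(U\cup V)\subseteq\Gamma_w(U)$, so $G_w(U\cup V)\subseteq G_w(U)\cup V$. Thus each disjunct of $P\oplus U$, together with $V$, entails a disjunct of $P\oplus(U\cup V)$.

**(P6)** The hypotheses give $[\![P\cup U]\!]=[\![P\cup V]\!]$. So the same elements $w\in[\![P]\!]$ are active for $U$ and for $V$. For each of them $G_w(U)\models_{\mathsf S}V$, so every $<_w$-minimal model of $U$ is a model of $V$.

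An interpretation above a model of $U$ is above a minimal one. Hence $\Gamma_w(U)\subseteq\Gamma_w(V)$, and by symmetry the two sets are equal. It follows that $G_w(U)$ and $G_w(V)$ entail each other.

**(P7)** Let $P\equiv_{\mathsf S}\mathrm{Th}(w)$. Every $v\in[\![P]\!]$ satisfies $\mathrm{Th}(w)\subseteq\mathrm{Th}(v)$, and so $C_v\subseteq C_w$. If $v$ is active for $U$, then so is $w$, and we have $R_w\subseteq R_v$ and $\Gamma_w(U)\subseteq\Gamma_v(U)$. Hence $G_v(U)\models_{\mathsf S}G_w(U)$. The same holds for $V$.

Take $u\in[\![P\oplus U]\!]\cap[\![P\oplus V]\!]$. If $u\in[\![P]\!]$, then $u\in[\![P\cup(U\vee V)]\!]$. Otherwise, by the previous paragraph, $w$ is active for both $U$ and $V$, and $u\in[\![G_w(U)\cup G_w(V)]\!]$. Then $w$ is active for $U\vee V$. By (D2), $\Gamma_w(U\vee V)=\Gamma_w(U)\cup\Gamma_w(V)$, so $u\in[\![G_w(U\vee V)]\!]$.

### Foundedness

Let $L$ be an answer set of $Z=P\oplus U$, and suppose $X$ is a partial soft model of $P\cup U$ over $L$. We derive the contradiction $X\in\mathrm{SE}(Z)$. By (P1), $L\models U$, so $X\in\mathrm{SE}(U)$.

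First suppose that $X$ is live for $P$. Since $[\![P]\!]\cap[\![U]\!]\subseteq[\![Z]\!]$, we have
$$Z\equiv_{\mathsf S}(P\vee Z)\cup(U\vee Z).$$
By (c), $X$ is a soft model of $P\vee Z$. As $L$ satisfies this program, $X$ is an SE-model of it. Also $X\in\mathrm{SE}(U)\subseteq\mathrm{SE}(U\vee Z)$. Hence $X\in\mathrm{SE}(Z)$.

Now suppose that $X$ is not live for $P$. Then $L\not\models P$, because $\mathrm{gap}(X)\subseteq L$. By (D2), $L$ satisfies some disjunct $G_w(U)$. Since $\emptyset\ne C_w\subseteq\mathrm{Mod}(P)$ and $X$ is not live, $\rho_X\notin R_w$. Thus $X\in\mathrm{SE}(R_w)$. Also $X\in\mathrm{SE}(\Gamma_w(U))$, because $L$ satisfies these constraints. Hence $X\in\mathrm{SE}(G_w(U))\subseteq\mathrm{SE}(Z)$.

### Fact Update

Let $P,U$ be consistent sets of facts and $L_0=(P^+\setminus U^-)\cup U^+$. By (3), for $w\in[\![P]\!]$, every $J\in C_w$ contains $P^+$.

*Only $L_0$ can be an answer set.* By foundedness and (P1), every answer set is contained in $L_0$. By (D2), it remains to show that every classical model $L$ of a disjunct contains $L_0$. This is clear for $P\cup U$. If $L\models G_w(U)$, then $U^+\subseteq L$. If some $p\in P^+\setminus U^-$ were missing from $L$, then $L\cup\{p\}$ would be a model of $U$ with $L\cup\{p\}<_wL$, contradicting minimality.

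*$L_0$ is a classical model of $P\oplus U$.* By (3), choose $w\in[\![P]\!]$ with $P^+\in C_w$. If $w\in[\![U]\!]$, then $P^+$ satisfies $P\cup U$ and equals $L_0$. Otherwise $w$ is active. Since $L_0\div P^+\subseteq M\div P^+$ for every model $M$ of $U$, the set $L_0$ is $<_w$-minimal and satisfies $G_w(U)$.

*$L_0$ is an answer set.* By (D3) and Lemma 2, it suffices to show that each disjunct contains a program with answer set $L_0$. For $P\cup U$, take $\{p.\mid p\in L_0\}$. For $G_w(U)$, take $U\cup R_w$, which $L_0$ satisfies. Any partial SE-model $Y$ of $U$ over $L_0$ has $\mathrm{gap}(Y)\subseteq L_0\setminus U^+\subseteq P^+$, so it is excluded by $\rho_Y\in R_w$. ∎

## Appendix C. Proofs: Semantics of Minimum Size

*Proof of Theorem 15.* For every $X\in\mathcal X$ we have $X\in\mathrm{SE}(T_X)\setminus\mathrm{SE}(\rho_X)$. By Lemma 2, we can choose
$$w_X\in[\![T_X]\!]\setminus[\![\rho_X]\!].$$
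If $w_Y\in[\![T_X]\!]$, then $\rho_Y\notin T_X$, so $Y\in\{X,X^*\}$. Thus $w_X=w_Y$ implies both $Y\in\{X,X^*\}$ and $X\in\{Y,Y^*\}$, which forces $X=Y$. Hence $|W|\ge3^n$.

Suppose $|W|=3^n$, and identify $w_X$ with $X$. Then $X\in[\![T_X]\!]\subseteq\{X,X^*\}$. The membership $X\in[\![T_X]\!]$ gives $\mathrm{SE}(\pi)\subseteq[\![\pi]\!]$ for every rule $\pi$.

Next let $X=(I,L)\in[\![\pi]\!]$. If $X$ is partial and $L\not\models\pi$, then $X\in\mathrm{Soft}(\pi)$ by definition. Otherwise $X^*\in[\![\pi]\!]$ as well. Then $T_X\models_{\mathsf S}\pi$, and $X\in\mathrm{SE}(\pi)$ by Lemma 2. This proves $[\![\pi]\!]\subseteq\mathrm{Soft}(\pi)$.

Now let $\oplus$ satisfy (P4) and respect fact update. Let $\pi$ be a rule other than a denial, and suppose $X=(I,L)\in\mathrm{Soft}(\pi)\setminus[\![\pi]\!]$. Since $X\notin\mathrm{SE}(\pi)$, the pair $X$ is partial and $L\not\models\pi$. Put $F=\{p.\mid p\in\mathcal A\}$ and
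$$Q=\{\pi\}\ \cup\ \{(q;{\sim}q.)\mid q\notin\mathrm{gap}(X)\}\ \cup\ \{\rho_Y\mid\mathrm{gap}(Y)\subseteq\mathrm{gap}(X),\ Y\notin\{X,(\mathcal A,\mathcal A)\}\}.$$

The soft models of $(q;{\sim}q.)$ are the pairs in which $q$ is not undefined. Since $\mathcal A\models\pi$, it follows that $\mathrm{Soft}(Q)=\{X,(\mathcal A,\mathcal A)\}$. Also $\mathrm{Soft}(F)=\{(\mathcal A,\mathcal A)\}$. The inclusions just proved, together with $X\notin[\![\pi]\!]$, give
$$[\![Q]\!]=[\![F]\!]=\{(\mathcal A,\mathcal A)\}.$$
By fact update, $L$ is an answer set of $F\oplus U_X$. By (P4), it is an answer set of $Q\oplus U_X$. But $X\in\mathrm{Soft}(Q\cup U_X)$, so $\oplus$ is not founded. This proves item 1.

For item 2, suppose also that $\mathrm{gap}(X)=\{p\}$. The atom $p$ is not in the positive head of $\pi$, since $p\in L$ and $L\not\models\pi$. So the only rules of $Q\cup U_X$ with $p$ in the positive head are the $\rho_Y$ with $Y=(M\setminus\{p\},M)$, $p\in M$ and $M\ne L$. The body of such a rule is true only in $M$ and $M\setminus\{p\}$, neither of which is $L$. Hence $p$ is unsupported in $L$. ∎

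## Appendix D. Proofs: Updates Without (P8)

*Proof of Theorem 17.* We recover a consequence operator from the soft models, and prefer interpretations that depart from it as late as possible. The order is modelled on those used to represent interventions in recursive causal models by closest worlds (Halpern 2013).

### Construction

For any program $P$, put
$$t_P(L)=\{p\mid(L\setminus\{p\},\,L\cup\{p\})\notin\mathrm{Soft}(P)\}.$$
An enumeration $p_1,\dots,p_n$ of $\mathcal A$ *suits* $P$ if, for each $i$, whether $p_i\in t_P(L)$ depends only on $L\cap\{p_1,\dots,p_{i-1}\}$. For each set of soft models, fix one enumeration, choosing a suitable one if possible.

Write $M<_PL$ if the characteristic vector of $M\div t_P(M)$ in this enumeration is lexicographically smaller than that of $L\div t_P(L)$. Define
$$m_P(U)=\begin{cases}\emptyset&\text{if }\mathrm{Mod}(P)\subseteq\mathrm{Mod}(U),\\ \min(\mathrm{Mod}(U),<_P)&\text{otherwise,}\end{cases}$$
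and let
$$\mathrm{Soft}(P\oplus U)=\mathrm{Soft}(P\cup U)\cup\{(L,L)\mid L\in m_P(U)\}.$$

### Postulates

Postulates (P1)–(P4) are immediate. Inclusion (1) holds, so the operator is founded.

For (P5), if the second case of the definition applies to $U$, it applies to $U\cup V$, and we use (M1).

The hypotheses of (P6) give $\mathrm{Soft}(P\cup U)=\mathrm{Soft}(P\cup V)$. So the same case applies to $U$ and $V$. In the second case we use (M2).

For (P7), a common soft model of $P\oplus U$ and $P\oplus V$ either belongs to $\mathrm{Soft}(P\cup(U\vee V))$ or has the form $(L,L)$ with $L\in m_P(U)\cap m_P(V)$. In the latter situation, the second case applies to both $U$ and $V$. A basic $P$ has at most one classical model, so it also applies to $U\vee V$, and we use (M3).

### Updates by Facts

Let $P$ consist of an acyclic normal program $N$ and possibly some negative facts whose atoms head no rule of $N$. This class contains both the acyclic normal programs and the consistent sets of facts. The answer set of $N$ is an answer set of $P$.

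The only rules of $P$ that can exclude $(L\setminus\{p\},L\cup\{p\})$ from $\mathrm{Soft}(P)$ are those with head $p$. Their bodies do not mention $p$, so such a rule excludes the pair exactly when its body is true in $L$. Therefore $t_P(L)$ is the set of heads of rules of $N$ whose bodies are true in $L$. In particular, a suitable enumeration exists, so the fixed enumeration is suitable.

Let $U$ be a consistent set of facts. By induction along the enumeration, exactly one interpretation $M$ satisfies
$$M\models U\qquad\text{and}\qquad M\div t_P(M)\subseteq U^+\cup U^-.\tag{4}$$
Answer sets are supported models. Hence the answer set of $N[U]$ satisfies (4), as does any answer set of $P\cup U$ and any answer set of $P$ that satisfies $U$. All of these equal $M$.

Let $L\ne M$ be a model of $U$, and let $p_i$ be the first atom on which they differ. Then $p_i\notin U^+\cup U^-$, and $t_P(L)$ and $t_P(M)$ agree on $p_1,\dots,p_i$. So the two characteristic vectors agree before position $i$. At position $i$, that of $M$ has $0$ and that of $L$ has $1$. Thus $M<_PL$.

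In the second case of the definition we therefore have $m_P(U)=\{M\}$. In the first case, the answer set of $P$ satisfies $U$, so it equals $M$ and $M\models P\cup U$. Either way,
$$\mathrm{Soft}(P\oplus U)=\mathrm{Soft}(P\cup U)\cup\{(M,M)\}.$$
Since $M$ is an answer set of $N[U]\subseteq P\cup U$, Proposition 6 shows that it is an answer set of $P\oplus U$. Any other answer set would be an answer set of $P\cup U$, and so would equal $M$.

For $P=N$, this is the stated property. For a consistent set of facts $P$, we have $M=(P^+\setminus U^-)\cup U^+$, which gives fact update. ∎
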